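# A SHORT PROOF OF THE COMPLEXITY BOUNDS FOR FEASIBLE-START "CONE-FREE" PRIMAL-DUAL INTERIOR-POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nemirovski and Tunçel showed that primal-dual path-following and potential reduction methods keep their $O(\sqrt\vartheta\ln(1/\epsilon))$ iteration bounds without a conic reformulation, given a nondegenerate $\vartheta$-self-concordant barrier, its Legendre transformation and a strictly feasible primal-dual starting point. We give a short proof of this result, with constants at least as good. Beyond textbook properties of self-concordant functions, it uses one fact: when the dual point is multiplied by $\tau>0$, the proximity measure plus $\vartheta\ln\tau$ is concave in $\tau$. The tangent at $\tau=1$ yields weak duality, the accuracy bounds, and a predictor step which requires no linear system. The two original path-tracing steps are not needed for the theorem; we recover their guarantees separately, by a single computation.

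**Key words.** convex optimization, interior-point methods, potential reduction, self-concordant barriers, Legendre transformation

**AMS subject classifications.** 90C51, 90C25, 65Y20

## 1. Introduction

Consider the problem

$$c_*=\inf_{x\in D}\langle c,x\rangle,\qquad D=\{x: Ax\in \mathrm{Dom}\,\Phi\},\tag{1.1}$$

where $A$ is an injective linear map and $\Phi$ is a nondegenerate $\vartheta$-self-concordant barrier whose Legendre transformation $\Phi_*$ is available. The domain of $\Phi$ need not be a cone. The methods of Nemirovski and Tunçel [2] work with *feasible triples* $(x,y,t)$, meaning that

$$x\in D,\qquad y\in\mathrm{Dom}\,\Phi_*,\qquad t>0,\qquad A^*y=-tc.\tag{1.2}$$

They are guided by a *proximity measure* and a *potential*:

$$\Psi(x,y)=\Phi(Ax)+\Phi_*(y)-\langle y,Ax\rangle,\qquad \Theta(x,y,t)=\Psi(x,y)-\sqrt\vartheta\ln t.\tag{1.3}$$

The main result of [2] is spread over its Proposition 3.5 and Sections 4–6 (we use the numbering of the preprint). It consists of three statements.

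**A.** Every feasible triple satisfies

$$\langle c,x\rangle-c_*\le 2\vartheta\exp\Big\{\frac{\sqrt\vartheta-\vartheta}{2\vartheta}\Big\}\exp\Big\{\frac{\Theta(x,y,t)}{\sqrt\vartheta}\Big\}.\tag{1.4}$$

**B.** From every feasible triple, an explicit step lowers $\Theta$ by an absolute constant. Close to the central path, it lowers $\Theta$ by at least $0.17$.

**C.** Close to the central path, $\langle c,x\rangle-c_*\le2\vartheta/t$, and $t$ can be multiplied by $1+0.6/\sqrt\vartheta$ while keeping $\Psi\le1$. From any feasible triple with $\Psi\le\kappa$, closeness is restored in $O(\kappa+1)$ Newton steps.

The proof in [2] has the following stages.

1) The primal and dual central paths are constructed, and $\Psi$ is split into two residuals relative to them (Lemmas 3.1, 3.2, Proposition 3.4).

2) The error is bounded on the path (Lemma 3.3). The bound is carried to an arbitrary point by estimating its distance to the path and then maximizing over $t$ (Proposition 3.5). The bound $2\vartheta/t$ is quoted separately from [6].

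3) To increase $t$, the path equations are linearized, the length of the resulting direction is estimated, and both $\Phi$ and $\Phi_*$ are expanded along it (Lemmas 4.1, 4.2 for a primal version, Lemmas 4.4, 4.5 for a dual one).

Our aim is to show that *stages 2) and 3) can both be replaced by the tangent inequality for one concave function of one variable*, namely

$$\tau\mapsto\Psi(x,\tau y)+\vartheta\ln\tau .$$

As $\tau\to\infty$, the inequality says that the slope at $\tau=1$ bounds $t(\langle c,x\rangle-c_*)$. For $\tau<1$, it bounds this slope in terms of $\Psi$. For $\tau>1$, it shows that the *dilation* $(x,y,t)\mapsto(x,\tau y,\tau t)$ makes the progress required in B and C. Of stage 1), only the few lines of Lemma 4.1 below remain.

Several ingredients come from earlier work. The concavity restates the inequality $\langle y,\Phi_*''(y)y\rangle\le\vartheta$ of Nesterov and Nemirovskii [6, Theorem 2.4.2]. Karimi and Tunçel [1] use that inequality in their analysis of the harder, infeasible-start version of the present setting, in particular to estimate the duality gap near the path. Tracing the dual path goes back to Nesterov [3] (see also [6, Section 3.4]). To our recollection that method also advances by rescaling the dual point, and we claim no novelty for the step itself. Alternating between two kinds of steps to reduce a potential is familiar from Ye [8]. Control of long steps by a functional proximity measure comes from [4, 7]. Bounding the slope of a nonnegative function through its second derivative is the classical device behind Landau's inequality. Our contribution is to derive A, B and C together from the one tangent inequality.

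Section 2 lists the standard facts we use. Section 3 proves the tangent inequality and A, Section 4 analyzes the steps, and Section 5 states the complete theorem. Section 6, on which the theorem does not depend, shows that the particular search directions of [2] also have the guarantees stated there.

## 2. Preliminaries on self-concordance

**2.1. Notation and definitions.** For $s>-1$ put $\rho(s)=s-\ln(1+s)$. This function decreases on $(-1,0]$ and increases on $[0,\infty)$. For $s\ge0$ and $\vartheta\ge1$,

$$\rho(s)\le s^2/2,\qquad \sqrt\vartheta\,\ln(1+s/\sqrt\vartheta)\ge\ln(1+s),\tag{2.1}$$

the second relation being Bernoulli's inequality.

A convex $C^3$ function $f$ with open convex domain is *self-concordant* (s.c.) if it tends to $+\infty$ at every boundary point of the domain and $|D^3f(x)[h,h,h]|\le2\langle h,f''(x)h\rangle^{3/2}$ for all $x\in\mathrm{Dom}\,f$ and all $h$. It is *nondegenerate* if $f''\succ0$. Its *Newton decrement* is then

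$$\lambda(f,x)=\max\{\langle f'(x),h\rangle:\langle h,f''(x)h\rangle\le1\}=\langle f'(x),[f''(x)]^{-1}f'(x)\rangle^{1/2}.$$

For $\vartheta\ge1$, a nondegenerate s.c. function is a *$\vartheta$-self-concordant barrier* if $\lambda^2(f,x)\le\vartheta$ throughout its domain.

**2.2. Basic properties.** Let $f$ be nondegenerate and s.c. The following facts can be found in [6, Chapter 2] and [5, Section 4.1].

**SC.I.** [Stability] *Adding a linear form to $f$, or composing $f$ with an injective affine map whose image meets $\mathrm{Dom}\,f$, gives a nondegenerate s.c. function.*

**SC.II.** [Newton's method] *Let $x\in\mathrm{Dom}\,f$ and $\lambda=\lambda(f,x)$.*

1) *The damped Newton iterate $x_+=x-(1+\lambda)^{-1}[f''(x)]^{-1}f'(x)$ lies in $\mathrm{Dom}\,f$, and $f(x_+)\le f(x)-\rho(\lambda)$.*

2) *If $\lambda<1$, then $f$ attains its minimum, and $f(x)-\min f\le\rho(-\lambda)$.*

**SC.III.** [Legendre transformation] *The function $f_*(y)=\sup_\xi[\langle y,\xi\rangle-f(\xi)]$ is nondegenerate and s.c., with domain $f'(\mathrm{Dom}\,f)$. If $y=f'(\xi)$, then*

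$$f(\xi)+f_*(y)=\langle y,\xi\rangle,\qquad f_*'(y)=\xi,\qquad f_*''(y)=[f''(\xi)]^{-1}.$$

*If $f$ is a $\vartheta$-self-concordant barrier, then $\mathrm{Dom}\,f_*$ is invariant under multiplication by positive reals.*

**SC.IV.** [Local upper bound; used only in Section 6] *If $x\in\mathrm{Dom}\,f$ and $r=\langle h,f''(x)h\rangle^{1/2}<1$, then $x+h\in\mathrm{Dom}\,f$ and $f(x+h)\le f(x)+\langle f'(x),h\rangle+\rho(-r)$.*

## 3. Proximity measure, dilation and accuracy

**3.1. The setup.** From here on, $\Phi$ is a nondegenerate $\vartheta$-self-concordant barrier on a Euclidean space $\mathcal F$, the linear map $A:\mathcal E\to\mathcal F$ is injective, and the notation is that of (1.1)–(1.3). By the definition of $\Phi_*$,

$$\Psi(x,y)\ge0\qquad\text{for all }x\in D,\ y\in\mathrm{Dom}\,\Phi_*.\tag{3.1}$$

By SC.III, if $(x,y,t)$ is feasible, then so is $(x,\tau y,\tau t)$ for every $\tau>0$.

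**3.2. The tangent inequality.**

**LEMMA 3.1.** *Let $(x,y,t)$ be feasible, and set $g=\vartheta+\langle y,\Phi_*'(y)-Ax\rangle$. Then*

$$\Psi(x,\tau y)\le\Psi(x,y)+(\tau-1)g-\vartheta\ln\tau\qquad\forall\tau>0,\tag{3.2}$$

*and consequently*

$$t\,(\langle c,x\rangle-c_*)\ \le\ g\ \le\ (1+r^{-1})\,(\Psi(x,y)+r\vartheta)\qquad\forall r>0.\tag{3.3}$$

**REMARK 3.1.** In the conic case, $\Phi(\xi)=H(\xi-b)$ with $H$ logarithmically homogeneous of parameter $\vartheta$. There (3.2) is an identity, and $g/t$ is the usual duality gap of the pair $(Ax-b,-y/t)$. Thus (3.2) is the half of logarithmic homogeneity which holds for every barrier. The left inequality in (3.3) is the bound of [2, Lemma 3.3]; we obtain it as a limit of (3.2).

*Proof of Lemma 3.1.* Every $v\in\mathrm{Dom}\,\Phi_*$ has the form $\Phi'(\xi)$, so SC.III gives $\langle v,\Phi_*''(v)v\rangle=\lambda^2(\Phi,\xi)\le\vartheta$. Hence $\phi(\tau)=\Psi(x,\tau y)+\vartheta\ln\tau$ satisfies

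$$\tau^2\phi''(\tau)=\langle\tau y,\Phi_*''(\tau y)\,\tau y\rangle-\vartheta\le0,\qquad \phi'(1)=g .$$

Therefore $\phi(\tau)\le\phi(1)+(\tau-1)g$, which is (3.2).

Let $u\in D$. By (3.1) and $A^*y=-tc$,

$$0\le\Psi(u,\tau y)=\Psi(x,\tau y)+\Phi(Au)-\Phi(Ax)-\tau t\langle c,x-u\rangle .$$

Insert (3.2), divide by $\tau$ and let $\tau\to\infty$. This gives $t\langle c,x-u\rangle\le g$ for all $u\in D$, which is the left inequality in (3.3).

For the right one, take $\tau=1/(1+r)$ in (3.2), and use (3.1) and $\ln(1+r)\le r$:

$$0\le\Psi(x,y)-\frac r{1+r}\,g+r\vartheta.\qquad\blacksquare$$

**3.3. Potential and accuracy.**

**COROLLARY 3.2.** *Every feasible triple satisfies*

$$\langle c,x\rangle-c_*\le(\vartheta+\sqrt\vartheta)\exp\{\Theta(x,y,t)/\sqrt\vartheta\}.\tag{3.4}$$

*Proof.* By (3.3) with $r=1/\sqrt\vartheta$ and the inequality $1+s\le e^s$,

$$\langle c,x\rangle-c_*\le\frac{\vartheta+\sqrt\vartheta}{t}\Big(1+\frac{\Psi}{\sqrt\vartheta}\Big)\le\frac{\vartheta+\sqrt\vartheta}{t}\,e^{\Psi/\sqrt\vartheta}=(\vartheta+\sqrt\vartheta)\,e^{\Theta/\sqrt\vartheta}.\qquad\blacksquare$$

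This implies (1.4), because $\vartheta+\sqrt\vartheta=2\vartheta(1+s)\le2\vartheta e^s$ for $s=(\sqrt\vartheta-\vartheta)/(2\vartheta)$.

## 4. How to lower the potential

**4.1. Centering.** Put $F_t(x)=\Phi(Ax)+t\langle c,x\rangle$, and let $G_t$ be the restriction of $\Phi_*$ to the affine plane $\{v:A^*v=-tc\}$. For a feasible triple,

$$\Psi(x,y)=F_t(x)+G_t(y),\tag{4.1}$$

and both summands are nondegenerate s.c. functions by SC.I. Write $\lambda=\lambda(F_t,x)$ and $\lambda_*=\lambda(G_t,y)$, with $\lambda_*=0$ if the plane is a single point.

As in [2], a feasible triple is called *close* (to the central path) if $\max[\lambda,\lambda_*]\le0.1$. A *centering step* keeps $t$ and replaces $x$ and $y$ by their damped Newton iterates for $F_t$ and $G_t$.

**LEMMA 4.1.** *Let $(x,y,t)$ be feasible.*

(i) *If the triple is not close, a centering step preserves feasibility and lowers both $\Psi$ and $\Theta$ by at least $\rho(0.1)$.*

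(ii) *If the triple is close, then $\Psi(x,y)\le2\rho(-0.1)<0.0108$.*

*Proof.* (i): By (4.1) and SC.II.1), the new triple is feasible and the decrease is at least $\rho(\lambda)+\rho(\lambda_*)$.

(ii): By SC.II.2), $F_t$ has a minimizer $u$. The point $v=\Phi'(Au)$ satisfies $A^*v=-tc$ because $F_t'(u)=0$, and $\Psi(u,v)=0$ by SC.III. So (4.1) and SC.II.2) give

$$\Psi(x,y)=[F_t(x)-F_t(u)]+[G_t(y)-G_t(v)]\le\rho(-\lambda)+\rho(-\lambda_*).\qquad\blacksquare$$

**4.2. Dilation.** For $a>0$, the *dilation of size $a$* is the step

$$(x,y,t)\mapsto(x,\tau y,\tau t),\qquad\tau=1+a/\sqrt\vartheta.$$

**LEMMA 4.2.** *Let $(x,y,t)$ be close. Then*

(i) $\langle c,x\rangle-c_*\le1.22\,\vartheta/t$;

(ii) *after a dilation of size $a\le1$, one has $\Psi<1$;*

(iii) *the dilation of size $1/2$ lowers $\Theta$ by at least $0.17$.*

*Proof.* Apply (3.3) with $r=0.1/\sqrt\vartheta$. By Lemma 4.1(ii) and $\vartheta\ge1$,

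$$t(\langle c,x\rangle-c_*)\le g\le\vartheta+0.1\sqrt\vartheta+(1+10\sqrt\vartheta)\Psi(x,y)\le\vartheta+0.22\sqrt\vartheta ,$$

which gives (i). Now (3.2) and (2.1) yield

$$\Psi(x,\tau y)-\Psi(x,y)\le(\tau-1)(g-\vartheta)+\vartheta\rho(\tau-1)\le0.22a+a^2/2 .$$

For $a\le1$ the right hand side is at most $0.72$, which gives (ii). By (2.1), $\Theta$ changes by at most $0.22a+a^2/2-\ln(1+a)$. For $a=1/2$ this equals $0.235-\ln1.5<-0.17$. ∎

## 5. Potential reduction and path-following methods

We consider the two generic schemes of [2].

A *potential reduction method* with parameter $\kappa>0$ starts from a feasible triple and generates feasible triples $(x_i,y_i,t_i)$, lowering $\Theta$ by at least $\kappa$ at each iteration. The steps are otherwise arbitrary.

A *path-following method* with parameters $\kappa\ge1$ and $a>0$ starts from a close triple. Its $i$-th iteration has two parts.

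1. [predictor] Pass from $(x_{i-1},y_{i-1},t_{i-1})$ to any feasible triple $(x^+,y^+,t_i)$ with $\Psi(x^+,y^+)\le\kappa$ and $t_i\ge(1+a/\sqrt\vartheta)\,t_{i-1}$.
2. [corrector] Make centering steps until the triple is close, and call the result $(x_i,y_i,t_i)$.

**THEOREM 5.1.** *Let $\Phi$ be a nondegenerate $\vartheta$-self-concordant barrier and let $A$ be injective.*

**A.** *Every feasible triple satisfies (3.4), and hence (1.4).*

**B.** *From any feasible starting triple, the rule "make the dilation of size $1/2$ if the triple is close, and a centering step otherwise" is a potential reduction method with $\kappa=\rho(0.1)$. Each of its dilations lowers $\Theta$ by at least $0.17$. Every potential reduction method satisfies*

$$\langle c,x_i\rangle-c_*\le(\vartheta+\sqrt\vartheta)\exp\Big\{\frac{\Theta(x_0,y_0,t_0)-i\kappa}{\sqrt\vartheta}\Big\}.\tag{5.1}$$

**C.** *For all $\kappa\ge1$ and $0<a\le1$, the dilation of size $a$ is an admissible predictor at every close triple. In every path-following method, each corrector makes at most $\kappa/\rho(0.1)$ centering steps, and*

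$$\langle c,x_i\rangle-c_*\le\frac{1.22\,\vartheta}{t_i}\le\frac{1.22\,\vartheta}{t_0}\,(1+a)^{-i/\sqrt\vartheta}.\tag{5.2}$$

**REMARK 5.1.** When $\kappa$ and $a$ are absolute constants, accuracy $\epsilon\le\vartheta/t_0$ is therefore reached in $O\big(\Psi(x_0,y_0)+\sqrt\vartheta\ln\frac{2\vartheta}{t_0\epsilon}\big)$ steps. In place of $a=1$ and $1.22$, the constants stated in [2] are $0.6$ and $2$. Line searches and long steps are covered, since the bounds do not depend on how the admissible triples are found.

*Proof of Theorem 5.1.* Part A is Corollary 3.2.

In part B, the decreases are given by Lemmas 4.1(i) and 4.2(iii), and (5.1) follows from (3.4).

In part C, the dilation is admissible by Lemma 4.2(ii). During a corrector, $\Psi$ starts at a value at most $\kappa$, stays nonnegative, and drops by at least $\rho(0.1)$ per step by Lemma 4.1(i). Finally, (5.2) follows from Lemma 4.2(i) and (2.1). ∎

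## 6. The original path-tracing steps

The proof of the theorem is complete. A dilation leaves $x$ in place, however, so for long steps one may prefer the directions of [2]. We show that their guarantees follow from one computation. It merges the separate primal and dual arguments of [2, Sections 4.3, 4.4], from which the final cancellation is taken.

Let $(x,y,t)$ be feasible and let $t_+=(1+\delta)t$ with $\delta>0$. Choose

$$\xi=Ax,\quad\mu=\lambda\quad\text{(primal step)},\qquad\text{or}\qquad\xi=\Phi_*'(y),\quad\mu=\lambda_*\quad\text{(dual step)}.$$

Put $\eta=\Phi'(\xi)$ and $B=\Phi''(\xi)$, so that $\eta=y$ in the dual step. Define $(x_+,y_+)$ by

$$y_+-\eta=B(Ax_+-\xi),\qquad A^*y_+=-t_+c .\tag{6.1}$$

This system has a unique solution, since $A^*BA\succ0$. The two choices of $\xi$ give the steps (4.8) and (4.19) of [2], respectively.

**PROPOSITION 6.1.** *If $\gamma\equiv(1+\delta)\mu+\delta\sqrt\vartheta<1$, then $(x_+,y_+,t_+)$ is feasible and $\Psi(x_+,y_+)\le2\rho(-\gamma)-\gamma^2$.*

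*Proof.* Let $p=B^{1/2}(Ax_+-\xi)=B^{-1/2}(y_+-\eta)$. Let $P$ be the orthogonal projector onto $B^{1/2}\,\mathrm{Im}A$. Then $Q=I-P$ projects onto $B^{-1/2}\,\mathrm{Ker}A^*$. We compute $Qp$ from the first expression for $p$ and $Pp$ from the second. Since $Ax_+-Ax\in\mathrm{Im}A$ and $y_+-(1+\delta)y\in\mathrm{Ker}A^*$, we get

$$p=QB^{1/2}(Ax-\xi)+(1+\delta)PB^{-1/2}(y-\eta)+\delta PB^{-1/2}\eta .$$

The last term has norm at most $\delta\lambda(\Phi,\xi)\le\delta\sqrt\vartheta$. In the primal step the first term vanishes, and $A^*(\eta-y)=F_t'(x)$ gives

$$\|PB^{-1/2}(y-\eta)\|=\max\{\langle\eta-y,Ah\rangle:\langle Ah,BAh\rangle\le1\}=\lambda .$$

In the dual step the second term vanishes, and $\Phi_*'(y)=\xi$, $\Phi_*''(y)=B^{-1}$ give

$$\|QB^{1/2}(Ax-\xi)\|=\max\{\langle\xi,k\rangle:A^*k=0,\ \langle k,B^{-1}k\rangle\le1\}=\lambda_* .$$

In both cases $\|p\|\le\gamma<1$. Thus SC.IV applies to $\Phi$ at $\xi$ and to $\Phi_*$ at $\eta$, each time with $r=\|p\|$. It shows that the new triple is feasible and, since $\Phi(\xi)+\Phi_*(\eta)=\langle\eta,\xi\rangle$, that

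$$\begin{aligned}\Psi(x_+,y_+)&\le\langle\eta,\xi\rangle+\langle\eta,Ax_+-\xi\rangle+\langle y_+-\eta,\xi\rangle-\langle y_+,Ax_+\rangle+2\rho(-\|p\|)\\&=2\rho(-\|p\|)-\langle y_+-\eta,Ax_+-\xi\rangle\\&=2\rho(-\|p\|)-\|p\|^2 .\end{aligned}$$

It remains to note that $2\rho(-s)-s^2=2\sum_{k\ge3}s^k/k$ increases on $[0,1)$. ∎

**COROLLARY 6.2.** *Let $\mu\le0.1$. With $\delta=0.25/\sqrt\vartheta$, step (6.1) is feasible and lowers $\Theta$ by at least $0.17$. With $\delta=0.6/\sqrt\vartheta$, it is feasible and $\Psi(x_+,y_+)<1$.*

*Proof.* For $\delta=a/\sqrt\vartheta$ we have $\gamma\le0.1+1.1a$. If $a=0.25$, then $\gamma\le0.375$ and $\Psi(x_+,y_+)<0.05$. By (3.1) and (2.1), $\Theta$ then changes by at most $0.05-\ln1.25<-0.17$. If $a=0.6$, then $\gamma\le0.76$ and $\Psi(x_+,y_+)<0.76$. ∎

When $\mu>0.1$, a damped Newton step in the corresponding variable alone lowers $\Theta$ by at least $\rho(0.1)$, by (4.1) and SC.II.1). Hence (5.1) and (5.2) hold for the specific methods of [2] as well, including the potential reduction variants which solve only primal, or only dual, Newton systems.

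## REFERENCES

[1] Karimi, M., Tunçel, L. "Primal-dual interior-point methods for domain-driven formulations", *Mathematics of Operations Research* **v.** 45 (2020), 591–621; arXiv:1804.06925.

[2] Nemirovski, A., Tunçel, L. "'Cone-free' primal-dual path-following and potential-reduction polynomial time interior-point methods", *Math. Prog.* **v.** 102 (2005), 261–294. Preprint: Research Report CORR 2002-32, University of Waterloo, 2002.

[3] Nesterov, Yu. "The method for Linear Programming which requires $O(n^3L)$ operations", *Ekonomika i Matem. Metody* **v.** 24 (1988), 174–176 (in Russian).

[4] Nesterov, Yu. "Long-step strategies in interior-point primal-dual methods", *Math. Prog.* **v.** 76 (1997), 47–94.

[5] Nesterov, Yu. *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[6] Nesterov, Yu., Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

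[7] Nesterov, Yu., Nemirovski, A. "Multi-parameter surfaces of analytic centers and long-step surface-following interior point methods", *Mathematics of Operations Research* **v.** 23 (1998), 1–38.

[8] Ye, Y. "An $O(n^3L)$ potential reduction algorithm for linear programming", *Math. Prog.* **v.** 50 (1991), 239–258.
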